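# Vanishing of the Version Space in a Noise Reduction Model: When Does It Shrink to the Least-Squares Filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noise reduction model of van Mourik, Wong and Bollé, a unit filter on $N$ detectors must keep each of $p=N+d$ noise sources below a tolerance $k$. We ask whether the last filters to survive agree with the least-squares filter, the lowest singular vector of the noise matrix. For Gaussian sources, with $d\to\infty$ and $d=O(N)$, we prove that they are carried by the singular vectors whose rank from the bottom is of order $1+d^4/N^3$. They therefore align with the least-squares filter when $d\ll N^{3/4}$, and become orthogonal to it when $d\gg N^{3/4}$. The first regime corresponds to $N^{-1}\ll k\ll N^{-1/4}$. There the critical number of sources has Tracy–Widom fluctuations of order $(kN)^{1/3}$, and in this window the whole solution space converges in law to an explicit subset of $\ell^2$ built from the Airy point process.

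---

Since Gardner's work [1], statistical mechanics has predicted when random constraints on a high-dimensional sphere cease to have a solution. Much less is known about the last moments of the solution space: where it sits, what shape it has, and how its time of disappearance fluctuates.

We study these questions in the noise reduction (NR) model of van Mourik, Wong and Bollé [2]. There are $N$ detectors and $p$ noise sources. The contributions of the sources form the rows of a $p\times N$ matrix $A$. We take its entries to be independent standard Gaussians, with rows added one at a time. A filter $x=J/\sqrt N$ is admissible if (a) $\|Ax\|_\infty\le k$ and (b) $|x|=1$. The admissible filters form the *version space* $\mathcal V_p(k)$. The least attainable tolerance and the critical number of sources are
$$\kappa_p=\min_{|x|=1}\|Ax\|_\infty,\qquad p_c=\max\{p:\kappa_p\le k\}.$$

Ref. [2] observes that at $k=0$ the model is a linear system, solvable until $p=N$. For small $k$ it predicts $p_c/N\simeq1+\sqrt{8/\pi}\,k$, and describes the version space as vanishing by shrinking. This suggests a question: onto what does it shrink? Linear algebra offers a candidate. Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $A^{\mathsf T}A$, and call the eigenvectors $v_1,\dots,v_N$ the *modes*. Then $v_1$ is the least-squares filter, which minimizes the total noise power.

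Rigorous work on nonconvex spherical perceptrons has concentrated on margins that are fixed as $N\to\infty$. It includes capacity bounds [3], a formula for the free energy and a sharp threshold at margin $-1$ [4]. Free energy fluctuations of symmetric perceptrons are studied in [5]. For binary couplings, the limit law of the threshold was found in [6]. We know of no earlier limit law for the threshold or the version space of the NR model. Condensation on an extreme eigenvector, with Tracy–Widom fluctuations, is familiar from the spherical Sherrington–Kirkpatrick model [7]. There the energy is exactly quadratic. Here it is not, and the agreement breaks down at a definite scale.

Write $x_j=\langle x,v_j\rangle$, and use these coordinates to regard $\mathcal V_p(k)$ as a subset of $\ell^2$. Put
$$d=p-N,\qquad n_*=d^4/N^3 .$$

**Theorem 1.** *For all $C_0,\varepsilon>0$ there is $L$ with the following property. Let $d\to\infty$ with $d\le C_0N$. For large $N$, with probability at least $1-\varepsilon$, every unit vector with $\|Ax\|_\infty\le\kappa_p\,(1+L^{-1}(d/N)^2)$ satisfies*
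$$\sum_{n_*/L\,\le\, j\,\le\,1+Ln_*}x_j^2\ \ge\ 1-\varepsilon .$$
*In particular, for an optimal filter, $|\langle x,v_1\rangle|$ tends in probability to $1$ if $d\ll N^{3/4}$, and to $0$ if $d\gg N^{3/4}$.*

The second case includes every fixed ratio $p/N>1$. In the first case we can describe the transition in full. Let $\Lambda_1<\Lambda_2<\cdots$ be the eigenvalues of the stochastic Airy operator with $\beta=1$ [8]. They tend to infinity, and $-\Lambda_1$ has the Tracy–Widom law $TW_1$. Define the random compact set
$$\mathcal E_t=\Big\{x\in\ell^2:\ |x|=1,\ \sum_j\Lambda_jx_j^2\le t\Big\}.$$

**Theorem 2.** *Let $N^{-1}\ll k\ll N^{-1/4}$ and $\sigma=(\sqrt{2/\pi}\,kN)^{1/3}$. There are deterministic integers $\bar p=N+(\sqrt{8/\pi}+o(1))kN$ such that:*

*(i) $(p_c-\bar p)/\sigma$ converges in law to $TW_1$.*

*(ii) For each fixed $t\in\mathbb R$ and $p=\bar p-\lfloor t\sigma\rfloor$, the set $\mathcal V_p(k)$ converges in law to $\mathcal E_t$ in the Hausdorff metric, the empty set being an isolated point.*

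*If also $k\ll N^{-4/7}$, one may take $\bar p=N+\lfloor\sqrt{8/\pi}\,kN\rfloor$.*

The exponent has a simple heuristic reading. Spreading a filter over $n\le d$ modes raises the noise power by a relative amount $(n/d)^{2/3}$. In exchange, the filter can exploit fluctuations of relative size $\sqrt{n/N}$ among these directions, much as disorder selects a state in the Gaussian Hopfield model [9]. The two effects balance at $n=n_*$, since
$$\sqrt{n/N}=(n/d)^{2/3}(n_*/n)^{1/6}.\tag{1}$$
The main work is to bound this gain from both sides without knowing the optimum.

Throughout, $d\to\infty$ and $d\le C_0N$. Constants $c,C$ may depend on $C_0$ and on the constant $K$ below. The proofs are given in six parts.

***1. The spectrum:*** Put $\lambda_\pm=(\sqrt p\pm\sqrt N)^2$ and $\omega=(\sqrt p-\sqrt N)^{-2/3}(Np)^{-1/6}$. Then $\omega\asymp d^{-2/3}$, and $\omega\sim(2/d)^{2/3}$ if $d=o(N)$. We need three facts.

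*a) The edge:* For each fixed $n$,
$$(\Lambda^N_j)_{j\le n}\Rightarrow(\Lambda_j)_{j\le n},\qquad \Lambda_j^N=(\lambda_j/\lambda_--1)/\omega .\tag{2}$$
This is due to Li, Valkó and Xu [10] when $d/N\to0$, and is in [8,11] when $\liminf d/N>0$. Passing to subsequences covers the general case.

*b) A local law:* We need an estimate uniform in $d$, and derive it by the loop equation method of [12]. In the variable $y=\log(\lambda/\lambda_-)$, the Marchenko–Pastur measure of mass $N$ has density
$$\varrho(y)=\frac d{2\pi}\sqrt{(e^y-1)(1-e^y\lambda_-/\lambda_+)}.$$
Let $\nu$ be the eigenvalue counting measure minus this measure. Call a smooth function $\chi$ a *bump* if it is supported in an interval of some length $\ell\le1$ and $|\chi''|\le\ell^{-2}$. We claim that every bump satisfies
$$\mathbb E\,\nu(\chi)^2\le C.\tag{3}$$

For $\operatorname{Im}\zeta>0$ let $Z=2\zeta\sum_j(\lambda_j-\zeta)^{-1}+\zeta-d$, and let $Z_0$ be its Marchenko–Pastur counterpart. Then $Z_0^2=(\zeta-d)^2-4N\zeta$ and $\operatorname{Im}Z_0>0$. Put $S=Z^2-Z_0^2$.

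The eigenvalue density is proportional to $\prod_j\lambda_j^{(d-1)/2}e^{-\lambda_j/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Integration by parts gives
$$\mathbb E\Big[\Big(S+4\zeta\sum_j\frac{\lambda_j}{(\lambda_j-\zeta)^2}\Big)\bar S\Big]=8\zeta\,\mathbb E\sum_j\frac{\lambda_j}{\lambda_j-\zeta}\,\frac{\partial\bar S}{\partial\lambda_j}.$$
The imaginary part of $Z$ shows that $\sum_j\lambda_j|\lambda_j-\zeta|^{-2}\le|Z|/(2\operatorname{Im}\zeta)$. With $R=|\zeta|/\operatorname{Im}\zeta$ we obtain
$$\mathbb E|S|^2\le2R\,\mathbb E|S||Z|+16R^2\,\mathbb E|Z|^2 .$$
Hence $\|S\|_{L^2}\le CR\|Z\|_{L^2}$, and then $\|Z\|_{L^2}\le|Z_0|+CR$. Both $Z$ and $Z_0$ lie in the upper half plane, so $H=\operatorname{Im}(Z-Z_0)$ satisfies
$$|H|\le\min_\pm|Z\mp Z_0|\le\min\big(|S|/|Z_0|,\ |Z|+|Z_0|\big).$$
Use the first bound if $|Z_0|\ge R$ and the second otherwise. In both cases $\|H\|_{L^2}\le CR$.

In the coordinates $\zeta=\lambda_-e^{y+i\vartheta}$, the function $H$ is harmonic with boundary value $2\pi\nu$, and $R=1/\sin\vartheta$. Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ beyond $1$. Green's formula gives
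$$2\pi\nu(\chi)=-\iint H\,\nabla^2\big[\vartheta\,\chi(y)\chi_0(\vartheta/\ell)\big]\,dy\,d\vartheta .$$
The Laplacian is $O(\vartheta/\ell^2)$ and is supported in an $\ell\times\ell$ box. This proves (3).

*c) Regular weights:* For $1=w_1\ge w_2\ge\dots\ge w_N\ge0$ write $c_j=1-w_j$. Call $w$ *regular*, with constant $K$, if
$$K^{-1}(j/d)^{2/3}w_j\le c_j\le K(j/d)^{2/3}\qquad(2\le j\le N).\tag{4}$$
Let $\bar\lambda_j$ be the point with Marchenko–Pastur mass $j$ to its left.

**Lemma 1.** *For each $\varepsilon>0$ there is $K$ such that, for large $N$ and with probability at least $1-\varepsilon$, the weights $w_j=\lambda_1/\lambda_j$ are regular and*
$$|\log(\lambda_j/\bar\lambda_j)|\le\frac{Kj^{2/5}}{d^{2/3}j^{1/3}+j}\qquad(1\le j\le N/2).\tag{5}$$

*Proof.* Let $\mathcal N(y)$ count the eigenvalues up to $y$, and let $\mathcal N_0(y)=\int_0^y\varrho$. While $\mathcal N_0\le3N/4$ we have $\varrho\asymp d\sqrt{e^y-1}$. In this range, $\varrho\asymp d^{2/3}j^{1/3}+j$ where $\mathcal N_0\asymp j$, and
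$$\bar\lambda_j/\lambda_--1\asymp(j/d)^{2/3}+(j/d)^2.\tag{6}$$

By (2), outside an event of small probability there is no eigenvalue with $y<-K_1d^{-2/3}$. Suppose $1\le\mathcal N_0(y)\le2N/3$. Decompose $[-K_1d^{-2/3},y]$ into pieces of length at most $1$, shrinking dyadically to length $1/\varrho(y)$ at the right end. This places its indicator between two sums of $O(\log(2+\mathcal N_0(y)))$ bumps, whose $\varrho$-integrals differ by $O(1)$.

Apply (3) and Chebyshev's inequality at the points where $\mathcal N_0=i^{5/3}$, allowing a deviation $K_2i^{2/3}$. The sum over $i$ of the failure probabilities is small for large $K_2$. By monotonicity between these points,
$$|\mathcal N-\mathcal N_0|\le K_3(1+\mathcal N_0)^{2/5}\quad\text{wherever }\mathcal N_0\le3N/5 .$$
This gives (5) for large $j$, and (2) gives it for bounded $j$.

For a large constant $j_0$ and $j_0\le j\le N/2$, (4) follows from (5) and (6). For $j<j_0$ it follows from (2), as the $\Lambda_j$ are distinct. For $j>N/2$ it follows from monotonicity and $c_j\le1$. ∎

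***2. Reduction to a section of the cube:*** Let $u_j=Av_j/\sqrt{\lambda_j}$, with the signs of the $v_j$ chosen at random. Then $(u_j)$ is a Haar frame in $\mathbb R^p$, independent of the eigenvalues. Its orthogonal complement $F_0$ has dimension $d$. Put
$$Q=[-p^{-1/2},p^{-1/2}]^p,\qquad\mathcal P=Q\cap F_0^\perp .$$
Note that $Q$ lies in the unit ball. For $h\in Q$ and any weights $w\in[0,1]^N$, define
$$z_j=\langle u_j,h\rangle,\qquad f_w(h)=\sum_jw_jz_j^2,\qquad\Psi(w)=\max_{\mathcal P}f_w .$$
We call $\eta(h)=\Psi(w)-f_w(h)$ the *deficit* of $h$.

Take $w_j=\lambda_1/\lambda_j$. The preimage of $h\in\mathcal P$ under $A$ has squared norm $f_w(h)/\lambda_1$. Its direction $x(h)$ has coordinates $z_j\sqrt{w_j/f_w(h)}$. Therefore
$$\kappa_p^2=\frac{\lambda_1}{p\,\Psi(w)},\qquad\mathcal V_p(k)=\Big\{x(h):h\in\mathcal P,\ f_w(h)\ge\frac{\lambda_1}{pk^2}\Big\}.\tag{7}$$
By Lemma 1 we may condition on the eigenvalues and treat $w$ as deterministic and regular.

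The support function of $Q$ is the norm $\|y\|=\|y\|_1/\sqrt p$. Linear programming duality gives
$$\max_{h\in\mathcal P}\langle b,h\rangle=\min_{y\in F_0}\|b+y\|.\tag{8}$$
We use two standard facts [13].

- **(C)** An $\ell$-Lipschitz function $G$ on $SO(n)$, in the Hilbert–Schmidt metric, satisfies $\mathbb Ee^{s(G-\mathbb EG)}\le e^{Cs^2\ell^2/n}$ for all real $s$.
- **(D)** On the unit sphere of a uniformly random $m$-dimensional subspace of $\mathbb R^p$, we have $\mathbb E\sup\big|\|y\|-\sqrt{2/\pi}\big|\le C\sqrt{m/p}$ (Dvoretzky–Milman–Gordon). If $m/p$ stays bounded away from $1$, then $\inf\|y\|\ge c$ with probability tending to one (Kashin).

Taking $b=u_1$ in (8) shows that, with probability tending to one, $\Psi(w)\ge c$ for a constant depending only on $C_0$.

***3. Modes far above $n_*$ are empty:*** Let $w^{(n)}$ be $w$ with its first $n$ entries raised to $1$. Put $D_n=\Psi(w^{(n)})-\Psi(w)$, so that $0\le D_n\le c_n$.

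**Lemma 2.** *For regular $w$ and $2\le n\le N$, we have $\mathbb ED_n\le C(n/d)^{2/3}(n_*/n)^{1/7}$.*

*Proof.* For $n\le n_*$ use $D_n\le c_n$. Otherwise take a $\delta$-net of $S^{n-1}$ with at most $(3/\delta)^n$ points. For each $\theta$ in it, apply to $u_1,\dots,u_n$ a fixed rotation that makes the first vector $\sum_j\theta_ju_j$. Let $\Psi_\theta$ be the value of $\Psi(w)$ in the rotated frame.

Given $F_0$, the polytope $\mathcal P$ is fixed. Each $\Psi_\theta$ then has the law of $\Psi(w)$ and is a $2$-Lipschitz function of a Haar element of $SO(N)$. By (C),
$$\mathbb E\max_\theta\Psi_\theta\le\mathbb E\Psi(w)+C\sqrt{n\log(3/\delta)/N}.$$
Let $h$ maximize $f_{w^{(n)}}$, and take $\theta$ within $\delta$ of the direction of $(z_1,\dots,z_n)$. Testing $\Psi_\theta$ on $h$ gives $\Psi_\theta\ge\Psi(w^{(n)})-c_n\delta^2$. Choose $\delta=(n_*/n)^{1/12}$ and use (1) and (4). ∎

By the definition of $D_n$, every $h\in\mathcal P$ satisfies
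$$\sum_{j\le n}c_jz_j^2\le D_n+\eta(h).\tag{9}$$
Apply this on the blocks $2^in<j\le\min(2^{i+1}n,N)$, where $w_j\le K(d/2^in)^{2/3}c_j$. Summing over $i\ge0$ gives, for all $n\ge1$ and $h\in\mathcal P$,
$$\sum_{j>n}w_jz_j^2\le T_n+C(d/n)^{2/3}\eta(h),\qquad\mathbb ET_n\le C(n_*/n)^{1/7},\tag{10}$$
where $T_n\ge0$ does not depend on $h$.

By (7), each filter in Theorem 1 equals $x(h)$ for some $h$ with
$$\eta(h)\le2L^{-1}(d/N)^2,\qquad f_w(h)\ge c.\tag{11}$$
Also $(d/n)^{2/3}(d/N)^2=(n_*/n)^{2/3}$. Take $n=\lfloor1+Ln_*\rfloor$ in (10) and apply Markov's inequality. For large $L$, all these filters have $\sum_{j>1+Ln_*}x_j^2\le\varepsilon$, outside an event of probability $\varepsilon$.

***4. Modes far below $n_*$ are empty:*** Part 3 would hold equally if $Q$ were a ball, and then the optimum would always be $v_1$. We must now use the cube. The idea is that a few large entries of $u_1$ give a vector $\beta$ which has overlap $1$ with $u_1$ but is almost invisible from $Q$. This lets us build a deformation of the frame that rewards $z_1^2$ and leaves the spectrum unchanged.

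**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $\rho>0$, and for each $\tau>0$ there is then $a>0$, such that the following holds for large $N$. Let $1/\varepsilon\le n\le a^2N$ and $\gamma=a\sqrt{n/N}$. Let $w\in[0,1]^N$ have $w_1=\dots=w_n=1$ and $c_j\ge\tau$ for $j>\rho N$. Then*
$$Y=\gamma^{-1}\Big[\max_{\mathcal P}(f_w+\gamma z_1^2)-\max_{\mathcal P}f_w\Big]$$
*satisfies $\mathbb P(Y\ge16\varepsilon)\le e^{-\varepsilon^2n}$.*

*Proof.* Here $C$ may depend on $\varepsilon$ and $\tau$, but not on $a$. Complete the frame to a Haar element of $SO(p)$.

*a) The deformation:* Let $g$ be a standard Gaussian. Choose a smooth $\phi\ge0$, compactly supported in $[1/\varepsilon,\infty)$, with $\mathbb E\,g\phi(g)=1$. Then $\mathbb E\phi(g)\le\varepsilon$. Put $\rho=\min(\frac12,\varepsilon^2/\|\phi\|_\infty^2)$, and define $\beta\in\mathbb R^p$ by
$$\beta_\mu=p^{-1/2}\phi(\sqrt p\,u_{1\mu}).$$
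Let $X_j$ be the infinitesimal rotation $\dot u_1=u_j$, $\dot u_j=-u_1$. It preserves Haar measure and $\mathcal P$, and $X_jf_w(h)=2c_jz_1z_j$. Set
$$X=-\sum_{\rho N<j\le N}\frac{\langle\beta,u_j\rangle}{c_j}\,X_j .$$
For $h\in\mathcal P$ we have $\sum_{j\le N}\langle\beta,u_j\rangle z_j=\langle\beta,h\rangle$ and $|\langle\beta,h\rangle|\le\|\beta\|$. Consequently
$$|Xf_w(h)-2z_1^2|\le2\mathcal R,\qquad|Xz_1^2|\le C,\tag{12}$$
where
$$\mathcal R=\|\beta\|+|\langle\beta,u_1\rangle-1|+\Big(\sum_{2\le j\le\rho N}\langle\beta,u_j\rangle^2\Big)^{1/2}.$$
The first two terms converge in mean to $\mathbb E\phi(g)$ and $0$. Conditioning on $u_1$ shows that the third has mean at most $\|\phi\|_\infty\sqrt\rho\le\varepsilon$. Thus $\mathbb E\mathcal R\le3\varepsilon$ for large $N$. Moreover $\mathcal R$ is $C$-Lipschitz.

The divergence of $X$ is
$$\operatorname{div}X=-\sum_{\rho N<j\le N}\frac1{c_j}\Big[\sum_\mu\phi'(\sqrt p\,u_{1\mu})\,u_{j\mu}^2-\langle\beta,u_1\rangle\Big].$$
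Being a divergence, it has mean zero. It is $Cp$-Lipschitz, as one sees by differentiating and using $\sum_ju_{j\mu}^2\le1$.

*b) Integration by parts:* Let $h^1$ and $h^0$ attain the first and second maxima in $Y$. Then $0\le Y\le z_1(h^1)^2\le1$. Choose $h^0$ as a measurable function of $\mathcal P$ and of the quadratic form $f_w$. Neither changes when $u_1,\dots,u_n$ are rotated among themselves. So $(z_j(h^0))_{j\le n}$ has a rotation invariant law and norm at most $1$. Comparison of moments with a Gaussian gives $\mathbb Ee^{nz_1(h^0)^2/4}\le\sqrt2$.

For fixed $F_0$, both maxima are Lipschitz in the frame. At points of differentiability, their derivatives are those of the objectives evaluated at the maximizers. By (12), almost everywhere,
$$\tfrac12\gamma\,XY\ge Y-z_1(h^0)^2-2\mathcal R-C\gamma .$$
Put $\ell=\varepsilon n$, and let $\mathbb E'$ be expectation under the density proportional to $e^{\ell Y}$. Integration by parts gives $\ell\,\mathbb E'XY=-\mathbb E'\operatorname{div}X$. Hence
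$$\mathbb E'Y\le\mathbb E'z_1(h^0)^2+2\,\mathbb E'\mathcal R+C\gamma+\frac\gamma{2\ell}\,\mathbb E'[-\operatorname{div}X].$$
The density is at most $e^\ell$, so Jensen's inequality gives $\mathbb E'G\le s^{-1}(\ell+\log\mathbb Ee^{sG})$ for every $G$ and $s>0$. Together with (C), this yields
$$\mathbb E'z_1(h^0)^2\le8\varepsilon,\qquad\mathbb E'\mathcal R\le3\varepsilon+Ca,\qquad\mathbb E'[-\operatorname{div}X]\le C\sqrt{\ell p}.$$
Thus $\mathbb E'Y\le14\varepsilon+Ca\le15\varepsilon$ for small $a$. By convexity, $\log\mathbb Ee^{\ell Y}\le\ell\,\mathbb E'Y$. Markov's inequality finishes the proof. ∎

We can now finish Theorem 1. If $n_*\le L$ there are no modes with $j<n_*/L$, so assume $n_*>L$. Regularity and $d\le C_0N$ supply $\tau>0$ with $c_j\ge\tau$ for $j>\rho N$.

Take $n=\lfloor\delta n_*\rfloor$, with $\delta$ small and then $L$ large. Since $n_*\le C_0^4N$, Lemma 3 applies to $w^{(n)}$. By (1) and (4),
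$$c_n\le K\delta^{1/6}\gamma/a,\qquad\gamma\ge a\sqrt{\delta/2}\,(d/N)^2 .$$
So every $h$ in (11) has $c_n+\eta(h)\le\varepsilon\gamma$, and hence $f_{w^{(n)}}(h)\ge\Psi(w^{(n)})-\varepsilon\gamma$.

Let $m=\lfloor\varepsilon^2n/4\rfloor$, and fix a $\frac12$-net of $S^{m-1}$ with at most $5^m$ points. If some such $h$ has $\sum_{j\le m}z_j^2\ge68\varepsilon$, then some $\theta$ in the net has $(\sum_j\theta_jz_j)^2\ge17\varepsilon$. The variable $Y$, with $\sum_j\theta_jz_j$ in place of $z_1$, is then at least $16\varepsilon$.

By rotation invariance and Lemma 3, this event has probability at most $5^me^{-\varepsilon^2n}\le e^{-\varepsilon^2n/2}$. Outside it, $\sum_{j\le m}x_j(h)^2\le68\varepsilon/c$, with $c$ depending only on $C_0$. For large $L$ the probability is small and $m\ge n_*/L$. Combining this with Part 3 and renaming $\varepsilon$ proves Theorem 1. ∎

***5. The value of the maximum:*** From now on $n_*\to0$. We show that in (7) only $\lambda_1$ fluctuates on the scale $d^{-2/3}$.

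**Lemma 4.** *There are deterministic numbers $\psi_p=2/\pi+O(\sqrt{d/N})$ such that, for $w_j=\lambda_1/\lambda_j$,*
$$\Psi(w)=\psi_p+o_P(d^{-2/3}).$$
*If $r=O(d^{1/3})$, then $\psi_{p+r}-\psi_p=o(d^{-2/3})$.*

*Proof. a) Freezing the weights:* Put $\bar w_j=\bar\lambda_1/\bar\lambda_j$ for $j\le N/2$, and $\bar w_j=0$ otherwise. By the estimates on $\varrho$ in Part 1, these weights are regular and $\bar w_j\le C(d/j)^2$. By (5), $|\log(w_j/\bar w_j)|\le Cd^{-2/3}j^{1/15}$ for $j\le N/2$, and $w_j\le C(d/N)^2$ beyond. Evaluating at a maximizer of $f_w$ gives
$$\Psi(w)-\Psi(\bar w)\le Cd^{-2/3}\sum_{j\ge2}j^{1/15}w_jz_j^2+C(d/N)^2.$$
By (10) on dyadic blocks, the sum has mean at most $Cn_*^{1/7}$, because $1/15<1/7$. Also $(d/N)^2=n_*^{2/3}d^{-2/3}$. The same argument applies with $w$ and $\bar w$ exchanged. Hence $\Psi(w)-\Psi(\bar w)=o_P(d^{-2/3})$.

*b) Concentration:* Take a Haar frame in $\mathbb R^q$ consisting of $u_1,\dots,u_{\lfloor N/2\rfloor}$ and a basis of an $e$-dimensional space $F$, where $q\sim N$ and $e\sim d$. Let $Q$ be the cube $[-q^{-1/2},q^{-1/2}]^q$, and let $P_F$ be the orthogonal projection onto $F$. Define
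$$\Phi(q,e)=\max_{h\in Q}\big[f_{\bar w}(h)-8|P_Fh|\big].$$
By (D), with probability tending to one $P_FQ$ contains the ball of radius $\frac12$ in $F$. Taking a convex combination then moves any $h\in Q$ into $Q\cap F^\perp$ by a distance at most $4|P_Fh|$. Since $f_{\bar w}$ is $2$-Lipschitz, $\Phi$ equals $\max_{Q\cap F^\perp}f_{\bar w}$ on this event.

Set $\psi_p=\mathbb E\Phi(p,d)$. As $\Phi$ is $10$-Lipschitz in the frame, (C) gives $\Psi(\bar w)=\psi_p+O_P(N^{-1/2})$. By (1), $N^{-1/2}=o(d^{-2/3})$.

By (8) with $b=u_1$ and (D), $\Psi(\bar w)\ge2/\pi-O_P(\sqrt{d/N})$. Conversely, (D) gives $\max_Q\sum_{j\le m}z_j^2\le2/\pi+\xi_m$, with $\xi_m\ge0$ and $\mathbb E\xi_m\le C\sqrt{m/N}$. Summation by parts yields
$$\Psi(\bar w)\le2/\pi+\sum_m(\bar w_m-\bar w_{m+1})\xi_m=2/\pi+O_P(\sqrt{d/N}).$$
This proves the first assertion.

For the second, take $r>0$. Replacing $p$ by $p+r$ multiplies $\varrho$ by $1+O(r/d)$ in the range used, where $\varrho\ge c\mathcal N_0$. So each $\log\bar w_j$ with $j\le N/2$ changes by $O(r/d)=O(d^{-2/3})$. By the argument in a), we may keep the old weights. Since $\sqrt{rd}/N=O(n_*^{1/3}d^{-2/3})$, it remains to prove
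$$\Phi(p+r,d+r)-\Phi(p,d)=O_P(\sqrt{rd}/N).$$
We change the two arguments in turn, working on events of probability tending to one.

*c) Adding $r$ linear constraints:* Let $h\in\mathcal P$ attain $\Phi(p,d)$. Let $F_1$ be the span of $r$ further frame vectors, so that $|P_{F_1}h|=O_P(\sqrt{r/N})$.

Put $b_0=\sum_j\bar w_jz_ju_j$. Convexity gives
$$f_{\bar w}(h')\ge f_{\bar w}(h)+2\langle b_0,h'-h\rangle,\tag{13}$$
so $h$ also maximizes $\langle b_0,\cdot\rangle$ on $\mathcal P$. By (8) there is $b\in b_0+F_0$ with $\|b\|=\langle b,h\rangle$. The function
$$B(\Delta)=\|b+\Delta\|-\langle h,b+\Delta\rangle$$
is convex, vanishes at $0$, and is a sum of nonnegative terms, one for each coordinate. Put $s=\sqrt{d/N}$. We claim that
$$B(\Delta)\ge cs^2\quad\text{for all }\Delta\in F_0+F_1\text{ with }|\Delta|=s.\tag{14}$$

Granting this, convexity gives $B(\Delta)\ge cs|\Delta|\ge|\langle h,\Delta\rangle|$ when $|\Delta|\ge s$, because $r\ll d$. Hence $\|b+\Delta\|\ge\|b\|-s|P_{F_1}h|$ throughout $F_0+F_1$. Duality and (13) then give
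$$0\le\Phi(p,d)-\Phi(p,d+r)\le2s|P_{F_1}h|=O_P(\sqrt{rd}/N).$$

To prove (14), let $m=\lceil Ns^{6/5}\rceil$ and write $b=b'+b''$, where $b''=\sum_{j>m}\bar w_jz_ju_j$. Then $|b''|\le Cs^{8/5}$. So at most $Cps^{6/5}=o(ps)$ coordinates have $\sqrt p\,|b''_\mu|>s/8$.

The vectors $b'$ and $\Delta$ lie in the span of $u_1,\dots,u_m,F_0,F_1$. This is a uniformly random subspace of dimension at most $3m=o(p)$. Realize it as the range of a standard Gaussian matrix $G$, so that $G/\sqrt p$ is an isometry up to a factor $1+o(1)$. Write $\sqrt p\,b'=G\alpha$ and $\sqrt p\,\Delta=sG\alpha'$.

We have $|\alpha'|=1+o(1)$. Also $|\alpha|\le C$, by (D) on $F_0$ and $\|b\|\le1$. The distance of $\alpha$ from the line through $\alpha'$ is at least $c$, because $b_0-b''$ is orthogonal to $F_0+F_1$ and $|b_0|\ge\langle b_0,h\rangle\ge\frac12$. For any such $\alpha,\alpha'$, a standard Gaussian vector $g$ lies in
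$$\{s/4\le\langle g,\alpha\rangle\le s/2,\quad\langle g,\alpha'\rangle\le-1\}$$
with probability at least $\pi_0=cs$.

These sets are intersections of three half spaces, so their Vapnik–Chervonenkis dimension is at most some $v=O(m)$. The relative deviation inequality [14] states that, outside probability $4(2ep/v)^ve^{-p\pi_0/16}$, every set of the class with probability at least $\pi_0$ contains at least $p\pi_0/2$ of $p$ independent samples. We apply it to the rows of $G$. The exceptional probability vanishes, since $m\log(p/m)=o(ps)$.

Thus at least $cps$ coordinates have $\sqrt p\,b_\mu\in[s/8,5s/8]$ and $\sqrt p\,\Delta_\mu\le-s$. At these coordinates $h_\mu=p^{-1/2}$, so each contributes at least $3s/(4p)$ to $B(\Delta)$. This proves (14).

*d) Adding $r$ coordinates:* Let $W$ be the matrix of the frame defining $\Phi(p,d+r)$, padded with $r$ zero rows. The objective is a $10$-Lipschitz function of $\Sigma W^{\mathsf T}h$. Here $\Sigma$ is diagonal, with entries $\sqrt{\bar w_j}$ followed by $d+r$ ones, and $\operatorname{tr}\Sigma^2=O(d)$.

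Let $\Xi_0$ be the span of the new coordinates, and let $\Xi$ be an independent uniform $r$-dimensional subspace of $\mathbb R^{p+r}$. Choose an orthogonal map $O$, depending only on $\Xi$, that sends $\Xi_0$ to $\Xi$ and fixes $(\Xi_0+\Xi)^\perp$ pointwise. Then $W'=OW$ is a Haar frame in $\mathbb R^{p+r}$. Given $W'$, the space $\Xi$ is uniform in its orthogonal complement, which has dimension at least $N/2$.

With $\Pi$ the projection onto $\Xi_0+\Xi$, we have
$$|\Sigma(W'-W)^{\mathsf T}h|\le2\,\|\Sigma W^{\mathsf T}\Pi\|_{\rm op}\,|\Pi h|.$$
In the operator norm, $\Pi$ may be replaced by the projection onto $(\Xi_0+\Xi)\cap\mathbb R^p$. This is a uniform $r$-dimensional subspace independent of $W$. Chevet's bound [13], $\mathbb E\|\Sigma G\|_{\rm op}\le\sqrt{\operatorname{tr}\Sigma^2}+\sqrt r$ for a Gaussian $G$ with $r$ columns, shows that the norm is $O_P(\sqrt{d/N})$.

Now let $h$ be a maximizer for $W$ or for $W'$, chosen as a function of that frame. In either case $|P_{\Xi_0}h|\le\sqrt{r/p}$ and $|P_\Xi h|=O_P(\sqrt{r/N})$. The two subspaces are asymptotically orthogonal, so $|\Pi h|=O_P(\sqrt{r/N})$.

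A maximizer of the smaller problem enters the new cube after scaling by $\sqrt{p/(p+r)}=1-O(r/N)$. A maximizer of the larger problem enters the old cube when its last $r$ entries are deleted, which leaves $W^{\mathsf T}h$ unchanged. Testing each problem on the other's maximizer gives $\Phi(p+r,d+r)-\Phi(p,d+r)=O_P(\sqrt{rd}/N)$. ∎

***6. The limit shape:*** We now prove Theorem 2.

*a) The centering:* Define $k_p^2=\lambda_-/(p\psi_p)$. By Lemma 4, uniformly for $kN\le d\le2kN$ and $r=O(d^{1/3})$,
$$k_p=\sqrt{\frac\pi8}\,\frac dN\Big(1+O\big(\sqrt{d/N}\big)\Big),\qquad\frac{k_{p+r}^2}{k_p^2}=1+\frac{2r}d+o(\omega).$$
Let $\bar p$ be the least $p\ge N+kN$ with $k_p\ge k$. Then $k_{\bar p}=k(1+o(\omega))$ and
$$\bar p-N=\sqrt{8/\pi}\,kN+O(k^{3/2}N+1).$$
The error is $o(\sigma)$ when $k\ll N^{-4/7}$.

Since $2\sigma/d\sim\omega$, any $p=\bar p-t\sigma+o(\sigma)$ has $k^2=k_p^2(1+\omega t+o(\omega))$. By (7) and Lemma 4, $\mathcal V_p(k)$ consists exactly of the $x(h)$ with
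$$\eta(h)\le\Psi(w)-\frac{\lambda_1}{pk^2}=\psi_p\,\omega\,\big(t-\Lambda_1^N+o_P(1)\big).\tag{15}$$
In particular $\mathbb P(p_c\ge p)\to\mathbb P(\Lambda_1\le t)$, which is (i).

*b) The outer bound:* For fixed $j$ we have $c_j=\omega(\Lambda_j^N-\Lambda^N_1+o_P(1))$. For fixed $n$, Lemma 2 gives $D_n=o_P(\omega)$, and $T_n=o_P(1)$. Inserting (15) in (9) and (10), we get, uniformly over $x\in\mathcal V_p(k)$,
$$\sum_{j\le n}(\Lambda_j^N-\Lambda_1^N)x_j^2\le t-\Lambda_1^N+o_P(1),\qquad\sum_{j>n}x_j^2\le M_Nn^{-2/3}+o_P(1).\tag{16}$$
Here $M_N$ is tight and does not depend on $n$.

*c) The inner bound:* Fix $n\ge2$ and $\theta\in S^{n-1}$. Rotate the frame as in Lemma 2, and let $h$ attain $\Psi_\theta$. Write $z'$ for its coordinates in the rotated frame.

The rotated problem has the same law as the original one. So $\Psi_\theta=\psi_p+o_P(\omega)$ by Lemma 4, and $\sum_{j\ge2}w_jz_j'^2=o_P(1)$ by (10). After a choice of sign, $(z_j)_{j\le n}=\sqrt{\psi_p}\,\theta+o_P(1)$, while $z_j=z_j'$ for $j>n$. Moreover $f_w(h)=\Psi_\theta+\sum_{j\le n}c_j(z_j'^2-z_j^2)$. It follows that
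$$|x(h)-\theta|=o_P(1),\qquad\eta(h)=\psi_p\,\omega\Big(\sum_j(\Lambda^N_j-\Lambda_1^N)\theta_j^2+o_P(1)\Big).\tag{17}$$

Take a countable dense family of finitely supported unit vectors $\theta$. Along subsequences, Skorokhod's representation lets us assume that the $\Lambda_j^N$, the variable $M_N$ and all these error terms converge almost surely. We have $\Lambda_1\ne t$ almost surely. If $\Lambda_1>t$, then $\mathcal E_t$ is empty, and so is $\mathcal V_p(k)$ for large $N$.

Suppose $\Lambda_1<t$. By (16), any sequence of admissible filters is precompact in $\ell^2$, with all limit points in $\mathcal E_t$. By (15) and (17), each $\theta$ in the family with $\sum_j\Lambda_j\theta_j^2<t$ is a limit of admissible filters. Such $\theta$ are dense in $\mathcal E_t$: move any point slightly toward the first axis, then truncate. This is Hausdorff convergence, and proves (ii). ∎

These results have a direct meaning for the NR problem. When $1\ll p-N\ll N^{3/4}$, minimizing the total noise power and minimizing the loudest source lead to asymptotically the same filter direction. When $N^{3/4}\ll p-N=O(N)$, the two designs become orthogonal. The change occurs while the excess of sources over detectors is still a vanishing fraction of $N$, so it cannot be seen in a phase diagram drawn at fixed $k$.

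The limit shape also makes the shrinking picture of [2] precise at very low tolerance. For $\Lambda_m<t<\Lambda_{m+1}$, scaling down the coordinates beyond the $m$th and normalizing retracts $\mathcal E_t$ onto $S^{m-1}$. As $t$ decreases, $\mathcal E_t$ thus passes through the homotopy types of spheres of every dimension. It splits into two antipodal pieces at $\Lambda_2$, and these contract onto the least-squares filter and its negative at $\Lambda_1$. This describes the limit set only, since Hausdorff convergence does not control microscopic connectivity at finite $N$. The limiting overlap at $d\asymp N^{3/4}$, and the law of $p_c$ beyond that scale, remain open.
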